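# Weak convergence and exact step-size conditions for split hierarchical variational inequality problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the iteration proposed by Ansari, Nimana and Petrot for the split hierarchical variational inequality problem. Their convergence theorem imposes conditions on the iterates, and we show that it fails for some monotone operators. For sequentially paramonotone operators, which include all gradients of convex $C^1$ functions, we prove that the same iteration with normalized steps converges weakly whenever a solution exists. No condition on the iterates, Lipschitz continuity or error bound is assumed. The step series must diverge slowly, as measured by a problem-dependent modulus, and in infinite dimensions one step sequence must dominate the other.

We then characterize the pairs of prescribed step sequences that drive the distance to the solution set to zero on all finite-dimensional problems with inverse strongly monotone operators and a nonempty bounded solution set. A Hilbert space version holds under a compactness condition and a stronger balance between the steps. Finally, a variant with two auxiliary variables and slowly divergent step series converges weakly for all continuous monotone operators.

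**MSC:** 47H05; 47H09; 47J25; 49J40; 65K15

**Keywords:** split hierarchical variational inequality problem; paramonotone operators; strongly nonexpansive operators; cutter operators; step sizes

## 1 Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of a closed convex set whose image under a linear operator $A$ lies in a second such set. Byrne [2] solved it by the CQ method. Censor and Segal [3] replaced the two sets by fixed point sets, and Censor, Gibali and Reich [4] replaced them by solution sets of variational inequalities.

A variational inequality posed over a fixed point set is called hierarchical. Yamada's hybrid steepest descent method [5] solves it for strongly monotone Lipschitz operators. Ogura and Yamada [6] treated paramonotone Lipschitz operators in finite dimensions, with a bounded fixed point set.

In Hilbert space and without strong monotonicity, convergence is usually derived from a summability condition due to Attouch and Czarnecki [7]; see also [8]. Under such conditions, recent methods give weak convergence of the iterates for a convex upper-level objective [9], and of weighted averages for a monotone Lipschitz upper-level operator [10, 11]. The double-loop method of [12] has its weak cluster points in the solution set when the domain is bounded and the operators are Lipschitz and weakly continuous.

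Ansari, Nimana and Petrot [13] joined these two lines of work. For a pair of hierarchical variational inequalities linked by $A$, they proposed the iteration

$$
y_k=x_k-\gamma A^*\big(I-S(I-\beta_kh)\big)Ax_k,\qquad x_{k+1}=T(I-\alpha_kf)y_k. \tag{1.1}
$$

Their main result [13, Theorem 3.3] asserts weak convergence to a solution for continuous monotone $f$ and $h$. It assumes $\sum\alpha_k<\infty$, $\beta_k\to0$ and $\alpha_k=o(\beta_k^2)$. It also assumes a sign condition along the iterates, boundedness of $\{f(y_k)\}$ and $\{h(Ax_k)\}$, and $\|x_{k+1}-x_k\|=o(\alpha_k)$. An extension with a further fixed point constraint appears in [14].

That statement is false in this generality (Remark 3.3). Our aim is to replace it by the following results.

- **Theorem 3.7** proves weak convergence of (1.1) with all the conditions on the iterates removed. The operators are sequentially paramonotone. For differentiable operators, and in finite dimensions, this is just paramonotonicity, which cannot be weakened. The steps are normalized and their series diverge slowly, at a problem-dependent pace. In infinite dimensions one step sequence must dominate the other. Suitable steps exist for every solvable problem in this class.
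- **Theorem 3.9** gives a necessary and sufficient condition for two prescribed step sequences to work on all finite-dimensional problems with inverse strongly monotone operators and a nonempty bounded solution set. The sequences must vanish, have divergent sums, and have comparable sums over intervals. Theorem 3.8 contains a Hilbert space version, which gives convergence in norm under a compactness condition and a stronger comparability condition.
- **Theorem 3.13** recovers the full class of continuous monotone operators. It gives weak convergence of the iterates of an explicit variant of (1.1), again with problem-dependent steps. In contrast to [10, 11], it needs no ergodic averaging and no Lipschitz continuity, and it covers problems on which the Attouch–Czarnecki condition fails for every choice of steps. Those papers allow more general lower levels and prove rates, which we do not.

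Section 2 contains the lemmas on monotone and nonexpansive operators. Section 3 contains the convergence results and the examples showing their sharpness. Section 4 applies them to related problems.

## 2 Preliminaries

Let $H$ be a real Hilbert space. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $d(x,C)$ for the distance to a set, and $t_+=\max\{t,0\}$. The letter $c$ denotes positive constants that may change from line to line.

A nonexpansive $U:H\to H$ is *strongly nonexpansive* if, for bounded sequences, $\|p_n-q_n\|-\|Up_n-Uq_n\|\to0$ implies $(p_n-q_n)-(Up_n-Uq_n)\to0$. An operator $U$ is a *cutter* if $\langle w-Uw,w-z\rangle\ge\|w-Uw\|^2$ for all $w\in H$ and $z\in\operatorname{Fix}(U)$. Averaged operators are strongly nonexpansive, and firmly nonexpansive operators have both properties.

For $g:H\to H$ put

$$M_g(y,z)=\langle g(y)-g(z),y-z\rangle .$$

The operator $g$ is

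- *monotone* if $M_g\ge0$;
- *paramonotone* if it is monotone and $M_g(y,z)=0$ implies $g(y)=g(z)$;
- *inverse strongly monotone* if $\|g(y)-g(z)\|^2\le cM_g(y,z)$ for all $y,z$;
- of Browder's *class (S)* if $p_n\rightharpoonup q$ and $M_g(p_n,q)\to0$ imply $p_n\to q$.

We use four standard facts; see [15].

**(F1)** If $U$ is nonexpansive, $w_n\rightharpoonup w$ and $w_n-Uw_n\to0$, then $Uw=w$.

**(F2)** (Minty) Let $g$ be monotone and continuous, $C$ closed and convex, and $x\in C$. Then $\langle g(y),y-x\rangle\ge0$ for all $y\in C$ if and only if $\langle g(x),y-x\rangle\ge0$ for all $y\in C$.

**(F3)** (Opial) If $p,q$ are weak cluster points of $\{x_k\}$ and both $\|x_k-p\|$ and $\|x_k-q\|$ converge, then $p=q$.

**(F4)** If nonnegative sequences satisfy $r_{k+1}\le(1+e_k)r_k-d_k+e_k$ for large $k$ and $\sum e_k<\infty$, then $r_k$ converges and $\sum d_k<\infty$.

**Lemma 2.1** *Let $g$ be monotone and continuous, $z\in H$, and $M=M_g(\cdot,z)$.*

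(a) *$M(z+s(y-z))\le sM(y)$ for $0<s\le1$.*

(b) *On each bounded set, $\|g(y)\|\le c(1+M(y))$.*

(c) *If $\{y_n\}$ is bounded, $M(y_n)\to0$ and $y_n-x_n\to0$, then $M((x_n+z)/2)\to0$.*

*Proof* We may assume $z=0$ and $g(0)=0$. Part (a) follows from $\langle g(sy),y\rangle\le\langle g(y),y\rangle$.

Choose $r>0$ with $\|g(e)\|\le1$ for $\|e\|\le r$. For such $e$, the inequality $M_g(y,e)\ge0$ gives $\langle g(y),e\rangle\le M(y)+\|y\|+r$. This proves (b).

For (c), put $p_n=x_n/2$ and $e_n=y_n-x_n$, so that $y_n-p_n=p_n+e_n=(y_n+e_n)/2$. By (b) and monotonicity,

$$M(p_n)-c(1+M(p_n))\|e_n\|\le\langle g(p_n),y_n-p_n\rangle\le\tfrac12\langle g(y_n),y_n+e_n\rangle\to0.\qquad\square$$

**Definition 2.2** A continuous monotone operator $g$ is *sequentially paramonotone* if $g(p_n)\rightharpoonup g(z)$ whenever $z\in H$, $\{p_n\}$ is bounded and $M_g(p_n,z)\to0$.

This is a variant of Bruck's demipositivity [16]. Constant sequences show that it implies paramonotonicity.

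**Lemma 2.3** *Let $g$ be monotone and continuous.*

(a) *If $g$ is sequentially paramonotone, $p_n\rightharpoonup q$ and $M_g(p_n,z)\to0$, then $g(q)=g(z)$.*

(b) *The operator $g$ is sequentially paramonotone if it is inverse strongly monotone or the gradient of a convex function. The same holds if $g$ is paramonotone and either $\dim H<\infty$ or $g$ is Fréchet differentiable.*

*Proof* Assume $z=0$ and $g(0)=0$. Let $\{p_n\}$ be bounded with $\langle g(p_n),p_n\rangle\to0$. By Lemma 2.1(b), $\{g(p_n)\}$ is bounded. Consider any subsequence with $p_n\rightharpoonup q$ and $g(p_n)\rightharpoonup v$. Passing to the limit in $M_g(p_n,y)\ge0$ gives

$$\langle v,y\rangle\le\langle g(y),y-q\rangle\quad\text{for all }y. \tag{2.1}$$

If $\langle v,q\rangle=0$, then (F2), applied to $g-v$ on $H$, gives $g(q)=v$. This proves (a).

For (b) we must show $v=0$. This is immediate if $g$ is inverse strongly monotone. If $g=\nabla\phi$, normalize $\phi(0)=\min\phi=0$. Then $\langle g(p_n),y-p_n\rangle\le\phi(y)$, so $v\in\partial\phi(0)=\{0\}$.

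If $g$ is paramonotone, it suffices to prove $\langle v,q\rangle=0$, because then $v=g(q)$ and $M_g(q,0)=0$. This equality is clear in finite dimensions. In the differentiable case, let $B=g'(0)$. Taking $y=tq$ in (2.1) and letting $t\to0$ from both sides gives $\langle v,q\rangle=-\langle Bq,q\rangle$. For fixed $t\in(0,1]$, Lemma 2.1(a) gives $M_g(tp_n,0)\to0$. Also $M_g(tp_n,0)=t^2\langle Bp_n,p_n\rangle+o(t^2)$, uniformly in $n$. Hence $\langle Bp_n,p_n\rangle\to0$. This quadratic form is nonnegative and therefore weakly lower semicontinuous, so $\langle Bq,q\rangle=0$. $\square$

For a nonexpansive $U$ and $z\in\operatorname{Fix}(U)$, put

$$D_U(w,z)=\|w-z\|^2-\|Uw-z\|^2.$$

If $U$ is strongly nonexpansive or a cutter, then

$$\{w_n\}\text{ bounded and }D_U(w_n,z)\to0\quad\Longrightarrow\quad w_n-Uw_n\to0. \tag{2.2}$$

For a cutter this follows from $\|w-Uw\|^2\le D_U(w,z)$.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(t)\ge t$ and $\omega(0+)=0$.

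**Lemma 2.4** *Let $U$ be nonexpansive, $z\in\operatorname{Fix}(U)$ and $D=D_U(\cdot,z)$.*

(a) *$D(z+s(w-z))\le2sD(w)$ for $0<s\le1$.*

(b) *Assume (2.2), let $\epsilon>0$, and let $\langle\xi,p-z\rangle\ge0$ for all $p\in\operatorname{Fix}(U)$. There is a modulus $\omega$ such that*

$$t\langle\xi,z-w\rangle_+\le\epsilon D(w)+t\omega(t)\max\{1,\|w-z\|\}\quad\text{for all }w\in H,\ t>0.$$

(c) *If in addition $d(w,\operatorname{Fix}(U))\le cD(w)^{\theta/2}$ for $\|w-z\|\le1$, where $0<\theta\le1$, one can take $\omega(t)=O(t^{\theta/(2-\theta)})$ as $t\to0$.*

*Proof* (a) Put $r=\|w-z\|$, $\hat w=z+s(w-z)$ and $\delta(w)=\|w-z\|-\|Uw-z\|$. The inequality $\|Uw-z\|\le(1-s)r+\|U\hat w-z\|$ says that $\delta(\hat w)\le\delta(w)$. Thus $D(\hat w)\le2sr\delta(\hat w)\le2sr\delta(w)\le2sD(w)$.

(b) Define

$$\omega(t)=t+\sup_{\|w-z\|\le1}\Big\{\langle\xi,z-w\rangle-\frac{\epsilon}{2t}D(w)\Big\}. \tag{2.3}$$

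The supremum is finite, nonnegative and nondecreasing in $t$. Suppose the expression in braces is at least $\eta>0$ at points $w_n$ of the ball, with $t=t_n\to0$. Then $D(w_n)\to0$. By (2.2) and (F1), a weak cluster point $p$ of $\{w_n\}$ is a fixed point. It satisfies $\langle\xi,z-p\rangle\ge\eta$, a contradiction. So $\omega$ is a modulus. For arbitrary $w$, insert $z+s(w-z)$ in (2.3), with $s=1/\max\{1,\|w-z\|\}$, and use (a).

(c) On the ball, $\langle\xi,z-w\rangle\le\|\xi\|\,d(w,\operatorname{Fix}(U))\le cD(w)^{\theta/2}$. Now maximize $c\tau^{\theta/2}-\epsilon\tau/(2t)$ over $\tau\ge0$. $\square$

We call $U$ *Hölder regular* if it is averaged or a nonexpansive cutter, and on each bounded set $d(w,\operatorname{Fix}(U))\le c\|w-Uw\|^\theta$ for some $c$ and $\theta\in(0,1]$. Such operators satisfy the hypothesis of (c). Examples are metric projections and, by the Łojasiewicz inequality, semialgebraic averaged operators on $\mathbb R^n$ with a fixed point.

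**Remark 2.5** Formula (2.3) is a localized form of the quantity in the Attouch–Czarnecki condition [7, 8, 11]. For $I-U$, the global quantity is

$$\sup_{w\in H}\{t\langle\xi,z-w\rangle-\langle w-Uw,w-z\rangle\}.$$

It can be infinite for every $t>0$: take $H=\ell^2$, $(Uw)_j=(1-j^{-2})w_j$, $z=0$ and $\xi_j=1/j$. The localized quantity always gives a modulus, and Lemma 2.4(a) extends the resulting estimate to the whole space.

## 3 Split hierarchical variational inequality problems and convergence results

### 3.1 The problem and the algorithm

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Let $f,T:H_1\to H_1$ and $h,S:H_2\to H_2$, and put $K=\operatorname{Fix}(T)\cap A^{-1}(\operatorname{Fix}(S))$. The problem of [13] is to find $x^*\in K$ with

$$\langle f(x),x-x^*\rangle\ge0\quad\text{for all }x\in\operatorname{Fix}(T), \tag{3.1}$$

$$\langle h(u),u-Ax^*\rangle\ge0\quad\text{for all }u\in\operatorname{Fix}(S). \tag{3.2}$$

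Its solution set $\Gamma$ is closed and convex under the following assumptions.

**Standing assumptions.** The operator $T$ is strongly nonexpansive, $S$ is a nonexpansive cutter, $f$ and $h$ are monotone and continuous, and $\Gamma\ne\emptyset$.

By (F2), replacing $f(x)$ by $f(x^*)$ and $h(u)$ by $h(Ax^*)$ does not change $\Gamma$. Our results therefore cover both formulations in [13].

**Algorithm 3.1** ([13])

*Initialization:* Choose $x_1\in H_1$ and $\gamma>0$ with $\gamma\|A\|^2<2$.

*Iterative step:* With $\alpha_k,\beta_k>0$, compute

$$v_k=Ax_k-\beta_kh(Ax_k),\qquad y_k=x_k-\gamma A^*(Ax_k-Sv_k),$$
$$w_k=y_k-\alpha_kf(y_k),\qquad x_{k+1}=Tw_k.$$

Throughout Sections 3.1–3.3 we write

$$a_k=\alpha_k\max\{1,\|f(y_k)\|\},\qquad b_k=\beta_k\max\{1,\|h(Ax_k)\|\}. \tag{3.3}$$

One may prescribe $\alpha_k,\beta_k$ directly. Alternatively, one may prescribe $a_k,b_k$ and obtain first $\beta_k$ and then $\alpha_k$ from (3.3). This is the normalization used for projection methods in [17, 18].

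We first show that paramonotonicity is indispensable.

**Proposition 3.2** *Let $g:H\to H$ be monotone and continuous but not paramonotone. There is a problem satisfying the standing assumptions, with $f-g$ constant, and a starting point for which Algorithm 3.1 with $\gamma=1$ has no weak cluster point in $\Gamma$, whatever the steps. The same holds with $h$ in place of $f$.*

*Proof* Choose $q,z$ with $e=g(q)-g(z)\ne0$ and $\langle e,q-z\rangle=0$. Let $P$ be the projection onto the line through $q$ and $z$. Take $A=I$ and $x_1=q$.

For $f=g-g(z)$, $h=0$, $T=I$ and $S=P$, the set $\Gamma$ lies on the line, contains $z$, and does not contain $q$. The iterates are $y_k=q$ and $x_{k+1}=q-\alpha_ke$. Every weak cluster point is therefore mapped to $q$ by $P$, and so is not in $\Gamma$.

For $f=0$, $h=g-g(z)$, $T=P$ and $S=I$, the set $\Gamma$ is the same and $x_k\equiv q$. $\square$

**Remark 3.3** In the first example, let $g$ be the rotation of $\mathbb R^2$ by a right angle, $\alpha_k=(k+1)^{-2}$ and $\beta_k=(k+1)^{-1/2}$. The sign condition of [13] holds because $h=0$. The sequence $\{f(y_k)\}$ is constant, and $\|x_{k+1}-x_k\|=(\alpha_{k-1}-\alpha_k)\|e\|=o(\alpha_k)$. All hypotheses of [13, Theorem 3.3] hold, yet $x_k\to q\notin\Gamma$. The proof given there establishes (3.1) only for test points in $\Gamma$.

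We next derive the basic estimates. Given $z\in\Gamma$, define continuous nonnegative functions on $H_1$ by

$$\mu(y)=M_f(y,z)+|\langle f(z),y-z\rangle|,\qquad \nu(y)=M_h(Ay,Az)+|\langle h(Az),Ay-Az\rangle|.$$

Put $\kappa=\gamma(2-\gamma\|A\|^2)$ and

$$V_k=\sqrt{1+\|x_k-z\|^2},\qquad \Delta_k=\alpha_k\mu(y_k)+\beta_k\nu(x_k)+D_T(w_k,z)+D_S(v_k,Az).$$

Since $S$ is a cutter,

$$\|v_k-Ax_k\|\le b_k,\qquad\|w_k-y_k\|\le a_k,\qquad\|y_k-x_k\|\le\gamma\|A\|(\sqrt{\Delta_k}+b_k). \tag{3.4}$$

**Lemma 3.4** *For every $p\in K$,*

$$
\begin{aligned}
\|x_{k+1}-p\|^2\le{}&\|x_k-p\|^2-2\alpha_k\langle f(y_k),y_k-p\rangle-2\gamma\beta_k\langle h(Ax_k),Ax_k-Ap\rangle\\
&-D_T(w_k,p)-\tfrac\kappa4D_S(v_k,Ap)+c(a_k^2+b_k^2),
\end{aligned} \tag{3.5}
$$

$$\|x_{k+1}-p\|\le\|w_k-p\|\le\|x_k-p\|+a_k+\gamma\|A\|b_k. \tag{3.6}$$

*Moreover, there are a modulus $\omega$ and $c_0,c_1>0$, independent of $x_1$ and of the steps, such that whenever $\alpha_k,\beta_k\le1$,*

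$$V_{k+1}^2\le V_k^2-c_0\Delta_k+c_1(V_k\varepsilon_k+a_k^2+b_k^2),\qquad\varepsilon_k:=\alpha_k\omega(\alpha_k)+\beta_k\omega(\beta_k). \tag{3.7}$$

*Proof* Put $e=v_k-Sv_k$, $e'=\beta_kh(Ax_k)$ and $E=\langle e,v_k-Ap\rangle$. Then $\|e\|^2\le E$ and $D_S(v_k,Ap)\le2E$. Since $y_k=x_k-\gamma A^*(e+e')$, Young's inequality gives

$$
\begin{aligned}
\|y_k-p\|^2-\|x_k-p\|^2+2\gamma\langle e',Ax_k-Ap\rangle
&\le-2\gamma E-2\gamma\langle e,e'\rangle+\gamma^2\|A\|^2\|e+e'\|^2\\
&\le-\tfrac\kappa2E+c\|e'\|^2.
\end{aligned}
$$

Also,

$$\|x_{k+1}-p\|^2+D_T(w_k,p)\le\|y_k-p\|^2-2\alpha_k\langle f(y_k),y_k-p\rangle+a_k^2.$$

Together these give (3.5). The first computation with $\beta_k=0$ shows that $\|x_k-\gamma A^*(I-S)Ax_k-p\|\le\|x_k-p\|$. Since $\|Sv_k-SAx_k\|\le b_k$, we obtain (3.6).

Now take $p=z$ and use the identity $\langle f(y),y-z\rangle=\mu(y)-2\langle f(z),z-y\rangle_+$. By (F2), Lemma 2.4(b) applies to $T$ with $\xi=f(z)$. With (3.4), it yields

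$$\alpha_k\langle f(z),z-y_k\rangle_+\le\epsilon D_T(w_k,z)+\alpha_k\omega(\alpha_k)\max\{1,\|w_k-z\|\}+\|f(z)\|a_k^2.$$

The corresponding identity and inequality hold for $h$, $S$, $Az$ and $v_k$. Choose $\epsilon=\min\{1/8,\kappa/(32\gamma)\}$ and let $\omega$ be the larger of the two moduli. At least half of each negative $D$-term in (3.5) then remains. Finally, $\max\{1,\|w_k-z\|,\|v_k-Az\|\}\le c(V_k+a_k+b_k)$ and $\varepsilon_k\le\omega(1)(a_k+b_k)$. This proves (3.7). $\square$

**Lemma 3.5** *Let $f$ and $h$ be sequentially paramonotone.*

(a) *If $p_n\rightharpoonup q$ and $\mu(p_n)\to0$, then $\mu(q)=0$. The same holds for $\nu$.*

(b) *If $\mu(q)=0$, then $f(q)=f(z)$ and $\langle f(y),q-y\rangle\le\mu(y)$ for all $y$. If $\nu(q)=0$, then $h(Aq)=h(Az)$ and $\langle h(Ay),Aq-Ay\rangle\le\nu(y)$ for all $y$.*

(c) *$\Gamma=\{q\in K:\mu(q)=\nu(q)=0\}$.*

*Proof* We give the arguments for $f$; those for $h$ are identical. Part (a) follows from Lemma 2.3(a). If $\mu(q)=0$, then $f(q)=f(z)$ and $\langle f(z),q-z\rangle=0$. Hence

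$$\langle f(y),q-y\rangle\le\langle f(q),q-y\rangle=\langle f(z),z-y\rangle.$$

The right side is at most $\mu(y)$, and it is nonpositive on $\operatorname{Fix}(T)$. This gives (b) and one inclusion in (c). Conversely, if $q\in\Gamma$, then $0\le\langle f(z),q-z\rangle\le\langle f(q),q-z\rangle\le0$, so $\mu(q)=0$. $\square$

The next lemma allows the two step sequences to act at different times. Intervals are always finite intervals of positive integers.

**Lemma 3.6** *Let $f$ and $h$ be sequentially paramonotone. Let $J_j$ be intervals with first elements $m_j$ such that*

$$\sum_{k\in J_j}(\Delta_k+a_k^2+b_k^2)\to0,\qquad\sum_{k\in J_j}a_k\ge1,\qquad\sum_{k\in J_j}b_k\ge1.$$

*If $x_{m_j}\to q$, then $q\in\Gamma$.*

*Proof* By (3.4), (2.2) and (F1), $q\in K$. On some ball $B$ centered at $q$, the operators $f$ and $hA$ are bounded, and

$$\langle f(y),q-y\rangle\le c\mu(y),\qquad\langle h(Ay),Aq-Ay\rangle\le c\nu(y).$$

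Indeed, the first inequality follows from Lemma 3.5(b) if $\mu(q)=0$ and from continuity if $\mu(q)>0$. The second is obtained in the same way. Thus (3.5) gives

$$\|x_{k+1}-q\|^2\le\|x_k-q\|^2+c(\Delta_k+a_k^2+b_k^2)\quad\text{whenever }x_k,y_k\in B.$$

By (3.4), $\max_{k\in J_j}\|y_k-x_k\|\to0$. Induction on $k\in J_j$ now shows that, for large $j$, the points $x_k,y_k$ stay in $B$, and that they tend to $q$ uniformly on $J_j$.

By (3.3), the sums of $\alpha_k$ and of $\beta_k$ over $J_j$ are then bounded away from zero. Since $\sum_{J_j}\Delta_k\to0$, continuity gives $\mu(q)=\nu(q)=0$. $\square$

### 3.2 Weak convergence

**Theorem 3.7** *Under the standing assumptions, let $f$ and $h$ be sequentially paramonotone. There is a modulus $\omega$, depending only on the problem and on $\gamma$, with the following property. Let $a_k,b_k>0$ satisfy*

$$\sum a_k=\sum b_k=\infty,\qquad\sum\big(a_k\omega(a_k)+b_k\omega(b_k)\big)<\infty. \tag{3.8}$$

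*If $\dim H_1=\infty$, assume also that $a_k=O(b_k)$ or $b_k=O(a_k)$. Then, for every $x_1$, the sequence $\{x_k\}$ of Algorithm 3.1 with the steps determined by (3.3) converges weakly to a point of $\Gamma$.*

*Such sequences $a_k,b_k$ always exist. If $T$ and $S$ are Hölder regular, one can take $a_k=b_k=1/k$.*

*Proof* Fix $z\in\Gamma$ and take $\omega$ from Lemma 3.4. For existence, choose integers $N_j$ with $\omega(1/N_j)\le2^{-j}$, and let $a_k=b_k$ take the value $1/N_j$ exactly $N_j$ times, for $j=1,2,\dots$. The last assertion follows from Lemma 2.4(c).

By (3.8), the sequences $\varepsilon_k$, $a_k^2$ and $b_k^2$ are summable. Since $V_k\le V_k^2$, (3.7) and (F4) show that $\{x_k\}$ is bounded and $\sum\Delta_k<\infty$. By (3.4), (2.2) and (F1), $y_k-x_k\to0$ and all weak cluster points of $\{x_k\}$ lie in $K$.

For $p\in K$, (3.5) and Lemma 3.5(b) give a constant $c_p$ and a summable sequence $e_k\ge0$ with

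$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2+e_k+c_p\big(a_k\mathbf 1_{\{\mu(p)>0\}}+b_k\mathbf 1_{\{\nu(p)>0\}}\big). \tag{3.9}$$

In particular, $\|x_k-p\|$ converges for every $p\in\Gamma$. By (F3), it remains to show that each weak cluster point lies in $\Gamma$. Let $x_{k_j}\rightharpoonup q$.

If $\dim H_1<\infty$, apply Lemma 3.6 to sufficiently long intervals starting at $k_j$.

Otherwise, suppose $a_k=O(b_k)$; the other case is symmetric. Lemma 2.1(b) gives $a_k\le c\alpha_k(1+\mu(y_k))$ and $b_k\le c\beta_k(1+\nu(x_k))$. Hence

$$\sum_k\big(a_k\min\{1,\mu(y_k)\}+b_k\min\{1,\nu(x_k)\}\big)<\infty.$$

Choose $\delta_k\in(0,1]$ tending to zero so slowly that this series still converges when its $k$th term is divided by $\delta_k$. Put

$$N'=\{k:\nu(x_k)\le\delta_k\},\qquad N''=\{k\in N':\mu(y_k)\le\delta_k\}.$$

Then

$$\sum_{k\notin N'}(a_k+b_k)<\infty,\qquad\sum_{k\notin N''}a_k<\infty. \tag{3.10}$$

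In particular, $N''$ is infinite. We now compare three weak limits, as is done for unrestricted products of nonexpansive mappings in [19].

Let $l_j$ be the first element of $N'$ with $l_j\ge k_j$, and let $n_j$ be the first element of $N''$ with $n_j\ge l_j$. Along a subsequence, $x_{l_j}\rightharpoonup q'$ and $x_{n_j}\rightharpoonup q''$. By Lemma 3.5, $\nu(q')=0$ and $q''\in\Gamma$. From (3.9) and (3.10),

$$\|x_{n_j}-q'\|^2\le\|x_{l_j}-q'\|^2+o(1),\qquad\|x_{l_j}-q\|^2\le\|x_{k_j}-q\|^2+o(1). \tag{3.11}$$

Let $\ell=\lim\|x_k-q''\|^2$. Along any subsequence with weak limit $u$, and for any $p$,

$$\|x_k-p\|^2\to\ell+\|u-p\|^2-\|u-q''\|^2.$$

The first inequality in (3.11) therefore gives $\|q''-q'\|^2\le-\|q'-q''\|^2$, so $q'=q''$. The second then gives $q=q''\in\Gamma$. $\square$

### 3.3 Prescribed step sizes

We turn to steps chosen without any knowledge of the problem. For an interval $J$, write $\alpha(J)=\sum_{k\in J}\alpha_k$, and similarly $\beta(J)$. Consider the following conditions, in which $L$ is a constant independent of $J$.

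**(A)** $\alpha_k\to0$, $\beta_k\to0$ and $\sum\alpha_k=\infty$.

**(B)** $\alpha(J)+\beta(J)\le L\big(1+\min\{\alpha(J),\beta(J)\}\big)$ for every interval $J$.

**(B′)** $\alpha(J)+\beta(J)\le L\big(1+\sum_{k\in J}\min\{\alpha_k,\beta_k\}\big)$ for every interval $J$.

Condition (B′) implies (B). They are equivalent if $\alpha_k=O(\beta_k)$ or $\beta_k=O(\alpha_k)$.

**Theorem 3.8** *Under the standing assumptions, let $f$ and $h$ be sequentially paramonotone, let $\Gamma$ be bounded, and let (A) hold. Assume that $f$ is inverse strongly monotone or $\{f(y_k)\}$ is bounded, and that $h$ is inverse strongly monotone or $\{h(Ax_k)\}$ is bounded. Then Algorithm 3.1 satisfies $d(x_k,\Gamma)\to0$ in each of the following cases:*

(i) *$\dim H_1<\infty$ and (B) holds;*

(ii) *$F=f+A^*hA$ is of class (S) and (B′) holds.*

*Proof* As in the work of Cabot [20] and Solodov [21], we follow the distance to the solution set. Here this is done over blocks of iterations, with a rescaling that replaces any boundedness assumption on $\{x_k\}$.

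*Step 1: estimates and blocks.* By Lemma 3.5, $F$ is constant on $\Gamma$. In both cases $F$ is of class (S), so $\Gamma$ is compact.

For each $z\in\Gamma$, the hypotheses give $a_k^2\le c\alpha_k^2(1+\mu(y_k))$ and $b_k^2\le c\beta_k^2(1+\nu(x_k))$. Thus

$$a_k^2+b_k^2\le c\big(\varepsilon_k+(\alpha_k+\beta_k)\Delta_k\big),\qquad a_k+b_k\le c(\alpha_k+\beta_k+\Delta_k). \tag{3.12}$$

Insert this in (3.7) and use $V_{k+1}-V_k\le(V_{k+1}^2-V_k^2)/(2V_k)$. For large $k$ and suitable $c_2,c_3>0$,

$$V_{k+1}+c_2\Delta_k/V_k\le V_k+c_3\varepsilon_k. \tag{3.13}$$

Starting from an index beyond which $\alpha_k,\beta_k\le1$, form consecutive intervals $J_j=[m_j,m_{j+1})$. In case (i), take each as short as possible with $\min\{\alpha(J_j),\beta(J_j)\}\ge1$. In case (ii), do the same with $\sum_{J_j}\min\{\alpha_k,\beta_k\}\ge1$. By (A) and (B) or (B′), these intervals exist and $\alpha(J_j)+\beta(J_j)\le3L$. Hence $\sum_{J_j}\varepsilon_k\to0$ for every $z\in\Gamma$.

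Applying (3.13) with $z=q$, we see that along any subsequence of blocks,

$$k_j\in J_j,\quad x_{k_j}\to q\in\Gamma\quad\Longrightarrow\quad\max_{k_j\le k\le m_{j+1}}\|x_k-q\|\to0. \tag{3.14}$$

Put $W_j=\sqrt{1+d(x_{m_j},\Gamma)^2}$. By (3.14) and compactness, it suffices to prove $W_j\to1$.

*Step 2: blocks without progress.* Suppose $W_j\ge1+\eta$ infinitely often, with $\eta>0$. Then along some subsequence of indices $j$,

$$W_{j+1}\ge1+\eta,\qquad\liminf(W_{j+1}-W_j)\ge0. \tag{3.15}$$

Otherwise there would be $\delta>0$ and $j_0$ such that, for $j\ge j_0$, $W_{j+1}\ge1+\eta$ implies $W_j\ge W_{j+1}+\delta$. Backward induction would give $W_{j_0}\ge(j-j_0)\delta$ for arbitrarily large $j$.

We work along this subsequence and thin it when necessary. We may assume that the projections of $x_{m_j}$ onto $\Gamma$ converge to a point $z\in\Gamma$, which we use from now on. Then $V_{m_j}=W_j+o(1)$ and $V_{m_{j+1}}\ge W_{j+1}$. Summing (3.13) yields

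$$\sum_{k\in J_j}\Delta_k/V_k\to0,\qquad\max_{k\in J_j}|V_k-V_{m_j}|\to0. \tag{3.16}$$

*Step 3: rescaling.* We may assume that $\|x_{m_j}-z\|$ is bounded or tends to infinity. In the first case put $s_j=1$. In the second, fix $\rho>\operatorname{diam}\Gamma$ and put $s_j=\rho/\|x_{m_j}-z\|$.

For $k\in J_j$, let $\hat x_k=z+s_j(x_k-z)$. Define $\hat y_k$ and $\hat w_k$ in the same way, and let $\hat v_k=Az+s_j(v_k-Az)$. By (3.16), the points $\hat x_k$ are bounded and $s_j\sum_{J_j}\Delta_k\to0$. Lemmas 2.1(a) and 2.4(a) give

$$\sum_{k\in J_j}\big(\alpha_k\mu(\hat y_k)+\beta_k\nu(\hat x_k)+D_T(\hat w_k,z)+D_S(\hat v_k,Az)\big)\to0. \tag{3.17}$$

By (3.4) and (3.12), the differences $\hat y_k-\hat x_k$, $\hat w_k-\hat x_k$ and $\hat v_k-A\hat x_k$ tend to zero uniformly on $J_j$. Consequently, for any choice of $k_j\in J_j$, all weak cluster points of $\{\hat x_{k_j}\}$ lie in $K$.

We claim that for some $k_j\in J_j$, a subsequence of $\{\hat x_{k_j}\}$ converges in norm to a point $q\in\Gamma$. This will finish the proof. If $s_j=1$, then (3.14) contradicts (3.15). If $s_j\to0$, then (3.16) gives $\|q-z\|=\rho>\operatorname{diam}\Gamma$.

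*Step 4: the claim in case (i).* Take $k_j=m_j$ and assume $\hat x_{m_j}\to q\in K$. If $s_j=1$, then $q\in\Gamma$ by (3.12) and Lemma 3.6.

Let $s_j\to0$. Step 3 with $t\rho$ in place of $\rho$ shows that $z+t(q-z)\in K$ for every $t\ge1$. Apply (3.6) with $p=z+(q-z)/s_j$ and multiply by $s_j$. By (3.12),

$$\max_{k\in J_j}\|\hat x_k-q\|\le\|\hat x_{m_j}-q\|+cs_j\sum_{k\in J_j}(\alpha_k+\beta_k+\Delta_k)\to0.$$

Since $\alpha(J_j),\beta(J_j)\ge1$, (3.17) gives $\mu(q)=\nu(q)=0$. Thus $q\in\Gamma$.

*Step 5: the claim in case (ii).* Let $k_j$ minimize $\mu(\hat y_k)+\nu(\hat x_k)$ over $J_j$. By (3.17), the minimum tends to zero. We may assume $\hat x_{k_j}\rightharpoonup q$, and then $q\in\Gamma$ by Lemma 3.5.

Sequential paramonotonicity gives $f(\hat y_{k_j})\rightharpoonup f(z)=f(q)$. Therefore

$$M_f(\hat y_{k_j},q)=M_f(\hat y_{k_j},z)+\langle f(\hat y_{k_j})-f(z),z-q\rangle\to0.$$

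Likewise $M_h(A\hat x_{k_j},Aq)\to0$. For $p_j=(\hat x_{k_j}+q)/2$, Lemma 2.1(c) gives

$$M_F(p_j,q)=M_f(p_j,q)+M_h(Ap_j,Aq)\to0.$$

Since $F$ is of class (S), $p_j\to q$, and so $\hat x_{k_j}\to q$. $\square$

**Theorem 3.9** *For any positive sequences $\{\alpha_k\}$ and $\{\beta_k\}$, the following are equivalent.*

(a) *Conditions (A) and (B) hold.*

(b) *For every finite-dimensional problem satisfying the standing assumptions, with $f,h$ inverse strongly monotone and $\Gamma$ bounded, Algorithm 3.1 gives $d(x_k,\Gamma)\to0$ for every $x_1$ and every admissible $\gamma$.*

*If $\alpha_k=O(\beta_k)$ or $\beta_k=O(\alpha_k)$, they are also equivalent to:*

(c) *Statement (b) holds in arbitrary Hilbert spaces for the problems in which $f+A^*hA$ is of class (S).*

*Proof* Statement (c) contains (b). In view of Theorem 3.8, we need only prove that (b) implies (a). All the examples below have $A=I$, $\gamma=1$ and $\Gamma=\{0\}$.

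On $\mathbb R$, take $T=I/2$, $f\equiv1$, $S=I$ and $h=0$. Then $x_{k+1}=(x_k-\alpha_k)/2$, so (b) forces $\alpha_k\to0$. Exchanging $(T,f)$ and $(S,h)$ gives $\beta_k\to0$. If $\sum\alpha_k<\infty$, then (b) fails for $T=S=I$, $f=\tanh$, $h=0$ and $x_1>\sum\alpha_k$. Hence (A) holds.

Suppose that $\beta(J)$ is bounded over the intervals with $\alpha(J)\le1$. Any interval $J$ can be cut into at most $1+\alpha(J)$ pieces, each having $\alpha$-sum at most $1$ after its last index is removed. Hence $\beta(J)\le c(1+\alpha(J))$ for all $J$. The same holds with $\alpha$ and $\beta$ exchanged. If (B) fails, we may therefore assume, up to this exchange, that there are intervals $J_j=[m_j,n_j)$ with

$$m_j\to\infty,\qquad\alpha(J_j)\le1,\qquad\beta(J_j)\ge j.$$

Let $P_i$ be the projection of $\mathbb R^2$ onto the half-plane $\{(s,t):t\le(1+s)/i\}$. Choose $\tau_i>0$ with $\sum_{i\ge1}\tau_i=1$ and $(n_j-m_j)\sum_{i>j}\tau_i\to0$. Define

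$$S=\sum_{i\ge1}\tau_iP_i,\qquad h\equiv(0,-1),\qquad T=I,\qquad f(s,t)=(\tanh s,0).$$

The operator $S$ is firmly nonexpansive. Each half-plane contains $0$, so $\langle v-Sv,v\rangle\ge\sum\tau_i\|v-P_iv\|^2$. Hence $\operatorname{Fix}(S)$ is their intersection, $\{t\le\min\{0,1+s\}\}$. The solutions of (3.2) form the ray $\{t=0,\ s\ge-1\}$, and $\Gamma=\{0\}$. The iteration reads

$$x_{k+1}-x_k=\beta_k(0,1)-\sum_i\tau_i(v_k-P_iv_k)-\alpha_kf(y_k).$$

The vector $v_k-P_iv_k$ is a nonnegative multiple of $(-1/i,1)$ and has norm at most $\|v_k\|$. Its inner product with $d_j=(1,1/j)$ is nonpositive for $i\le j$. Summing over $J_j$ gives

$$\langle x_{n_j}-x_{m_j},d_j\rangle\ge\frac{\beta(J_j)}j-\sqrt2\,(n_j-m_j)\Big(\sum_{i>j}\tau_i\Big)\max_{k\in J_j}\|v_k\|-\max_{k\in J_j}\|y_k\|. \tag{3.18}$$

If $x_k\to0$, then $v_k,y_k\to0$. The left side of (3.18) tends to zero, while the right side is at least $1-o(1)$. This contradicts (b). When the roles of $\alpha$ and $\beta$ are reversed, exchange $(T,f)$ and $(S,h)$. Then (3.18) holds with $\alpha,w_k,x_k$ in place of $\beta,v_k,y_k$. $\square$

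**Remark 3.10** (i) The steps $\alpha_k=k^{-r}$ and $\beta_k=k^{-r'}$ satisfy (A) and (B) exactly when $0<r=r'\le1$. No pair with $\alpha_k=o(\beta_k)$ satisfies both conditions.

(ii) Let $\beta_k\to0$ and $\sum\beta_k=\infty$. In the last construction, take $f=0$ and any intervals with $\beta(J_j)\ge j^2$. Then $\Gamma$ is a ray, and (3.18) holds without its last term. It follows that $\{x_k\}$ is unbounded. So the boundedness of $\Gamma$ cannot be dropped from Theorem 3.8. Since $b_k=\beta_k$ here, the modulus in Theorem 3.7 must depend on the problem.

In infinite dimensions, (B′) cannot be replaced by (B), even when $f+A^*hA$ is strongly monotone.

**Example 3.11** Regard complex $\ell^2$ as a real Hilbert space. Take $A=S=I$, $\gamma=1$, and

$$(Tx)_j=e^{i\theta_j}\cos\theta_j\,x_j,\qquad f(x)_j=i\operatorname{Im}x_j-2^{-j},\qquad h(x)_j=\operatorname{Re}x_j.$$

Here $\theta_j=\pi/(2n_j)$, and the integer $n_j$ is so large that $(\cos\theta_j)^{4^{j+1}n_j}\ge1/2$. Then $T$ is firmly nonexpansive, $f$ and $h$ are inverse strongly monotone, $f+h-I$ is constant, and $\Gamma=\{0\}$.

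Divide the iterations into consecutive stages. Stage $j$ consists of $4^j$ rounds of $4n_j$ steps. In each round, put $\alpha_k=2^{-j}$ at step $1$ and $\beta_k=2^{-j}$ at step $n_j+1$. For the moment, set all other step sizes to zero. Let $\Phi_j$ be the nonexpansive map performed by stage $j$.

If the stage starts at $0$, the $j$th coordinate is real at each $\alpha$-step, where it gains $4^{-j}$. It is purely imaginary at each $\beta$-step, which leaves it unchanged. Thus $\|\Phi_j(0)\|\ge1/2$.

Replace the zero step sizes of stage $j$ by positive ones with total at most $2^{-j}$, so small that $\|\Phi_j(0)\|\ge1/4$. Condition (A) holds, and so does (B), because $|\alpha(J)-\beta(J)|$ is bounded. However, $\|\Phi_j(x)\|+\|x\|\ge1/4$ for all $x$ and $j$. Hence $\|x_k\|\not\to0$ for every starting point.

We do not claim that (B′) is necessary when neither step sequence dominates the other.

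### 3.4 Arbitrary monotone operators

By Proposition 3.2, general monotone operators require a different iteration. We combine a product space formulation, as in [4], with the auxiliary variable used by You and Mallada [22] to damp saddle flows. On $\mathcal H=H_1\times H_1\times H_2$, define

$$G(x,y,u)=\big(x-y+A^*(Ax-u),\ f(y)+y-x,\ h(u)+u-Ax\big),$$
$$U(x,y,u)=(x,Ty,Su).$$

**Algorithm 3.12**

*Initialization:* Choose $\zeta_1\in\mathcal H$ and positive numbers $a_k$.

*Iterative step:* Given $\zeta_k=(x_k,y_k,u_k)$, compute

$$\lambda_k=\frac{a_k}{\max\{1,\|G(\zeta_k)\|\}},\qquad\zeta_{k+1}=U\big(\zeta_k-\lambda_kG(\zeta_k)\big).$$

Each step evaluates $f,h,T,S,A$ and $A^*$ once. The norm of $A$ is not needed.

**Theorem 3.13** *Let the standing assumptions hold, except that $S$ may be either a nonexpansive cutter or strongly nonexpansive. For every $\zeta_1$ there is a modulus $\omega$ such that, if*

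$$\sum a_k=\infty,\qquad\sum a_k\omega(a_k)<\infty,$$

*the sequence $\{x_k\}$ of Algorithm 3.12 converges weakly to a point of $\Gamma$. If $H_1$ is separable, $\omega$ can be chosen independently of $\zeta_1$. If $T$ and $S$ are Hölder regular, the conclusion holds for $a_k=1/k$.*

*Proof* The operator $G$ is monotone and continuous. The operator $U$ is nonexpansive and satisfies (2.2), since $D_U=D_T+D_S$. For $q\in H_1$, write $\bar q=(q,q,Aq)$. Then $G(\bar q)=(0,f(q),h(Aq))$. Hence $q\in\Gamma$ exactly when $\bar q$ solves the variational inequality for $G$ over $\operatorname{Fix}(U)$. For every $z\in H_1$,

$$M_G(\zeta_k,\bar z)\ge\|x_k-y_k\|^2+\|Ax_k-u_k\|^2=\|\zeta_k-\bar x_k\|^2=:\sigma_k^2.$$

If $H_1$ is separable, put $\Gamma_0=\Gamma$. Otherwise, start from $\zeta_1$ and one point $\bar z$ with $z\in\Gamma$, and close under $G$, $U$ and rational linear combinations. The norm closure of this countable set is a separable subspace $\mathcal H_0$ invariant under $G$ and $U$. It contains the iterates for every choice of steps. In this case put $\Gamma_0=\{z\in\Gamma:\bar z\in\mathcal H_0\}$.

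Let $\{z_i\}$ be dense in $\Gamma_0$. Let $\omega_i$ be given by Lemma 2.4(b) for $U$ at $\bar z_i$, with $\xi=G(\bar z_i)$ and $\epsilon=1/4$. Put

$$\omega(t)=t+\sum_i2^{-i}\min\{1,\omega_i(t)\}.$$

This is a modulus, and $\sum_ka_k\omega_i(a_k)<\infty$ for every $i$. We use only this summability and $\sum a_k=\infty$. In the Hölder regular case, both hold for $a_k=1/k$ by Lemma 2.4(c).

Put $\eta_k=\zeta_k-\lambda_kG(\zeta_k)$. For $\pi\in\operatorname{Fix}(U)$,

$$\|\zeta_{k+1}-\pi\|^2\le\|\zeta_k-\pi\|^2-2\lambda_k\langle G(\zeta_k),\zeta_k-\pi\rangle-D_U(\eta_k,\pi)+a_k^2. \tag{3.19}$$

Take $\pi=\bar z_i$. Since $\|\eta_k-\zeta_k\|\le a_k$ and $\lambda_k\le a_k$, Lemma 2.4(b) bounds the right side by

$$\|\zeta_k-\pi\|^2-2\lambda_kM_G(\zeta_k,\pi)-\tfrac12D_U(\eta_k,\pi)+ca_k\omega_i(a_k)(1+\|\zeta_k-\pi\|^2).$$

By (F4) and density, $\|\zeta_k-\bar z\|$ converges for every $z\in\Gamma_0$. Moreover, $\sum\lambda_kM_G(\zeta_k,\bar z_1)<\infty$ and $D_U(\eta_k,\bar z_1)\to0$. Thus $\sum\lambda_k\sigma_k^2<\infty$, and all weak cluster points of $\{\zeta_k\}$ lie in $\operatorname{Fix}(U)$. Lemma 2.1(b) gives $a_k\le c\lambda_k(1+M_G(\zeta_k,\bar z_1))$, so $\sum\lambda_k=\infty$.

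Let $x_{k_j}\rightharpoonup q$. For large $j$, take three consecutive intervals starting at $k_j$, each with $\lambda$-sum in $[1,2]$. By the Cauchy–Schwarz inequality, the sum of $\lambda_k\sigma_k$ over their union tends to zero. Since $\|x_{k+1}-x_k\|\le c\lambda_k\sigma_k$, we have $x_k-x_{k_j}\to0$ uniformly on this union.

Let $m_j$ and $n_j$ minimize $\sigma_k$ over the first and third intervals. Then $\zeta_{m_j}-\bar x_{k_j}\to0$ and $\zeta_{n_j}-\bar x_{k_j}\to0$. In particular, $\zeta_{m_j}-\zeta_{n_j}\to0$ and $\zeta_{m_j}\rightharpoonup\bar q\in\operatorname{Fix}(U)$.

For any $\pi\in\operatorname{Fix}(U)$, sum (3.19) over $[m_j,n_j)$ and use monotonicity. This gives

$$\Big(\sum_{k=m_j}^{n_j-1}\lambda_k\Big)\langle G(\pi),\bar q-\pi\rangle=\sum_{k=m_j}^{n_j-1}\lambda_k\langle G(\pi),\zeta_k-\pi\rangle+o(1)\le o(1).$$

The first factor is at least $1$, so $\langle G(\pi),\pi-\bar q\rangle\ge0$. By (F2), $q\in\Gamma$. Since $\bar q$ is a weak cluster point of $\{\zeta_k\}$, we have $q\in\Gamma_0$. Applying (F3) to $\{\zeta_k\}$ shows that the bounded sequence $\{x_k\}$ has only one weak cluster point. $\square$

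## 4 Some related problems

We revisit the applications in [13, Section 4]. Each split problem below is assumed to have a solution, and the steps are those of the theorem invoked.

### 4.1 Split convex minimization

Let $\phi$ and $\varphi$ be convex $C^1$ functions on $H_1$ and $H_2$, and let $T$ and $S$ satisfy the standing assumptions. We seek a minimizer of $\phi$ on $\operatorname{Fix}(T)$ whose image under $A$ minimizes $\varphi$ on $\operatorname{Fix}(S)$. This is (3.1)–(3.2) with $f=\nabla\phi$ and $h=\nabla\varphi$.

By Lemma 2.3, Theorem 3.7 applies with no further assumption on the functions. Lipschitz gradients of convex functions are inverse strongly monotone by the Baillon–Haddad theorem [15]. For these, Theorem 3.8 also requires no condition on the iterates.

### 4.2 Constraints given by monotone inclusions

For $i=1,2$, let $B_i$ be maximal monotone on $H_i$, and let $g_i$ satisfy $M_{g_i}(x,y)\ge L_i\|g_i(x)-g_i(y)\|^2$ with $L_i>0$. For $0<r_i<2L_i$, the operator

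$$(I+r_iB_i)^{-1}(I-r_ig_i)$$

is averaged, and its fixed points are the zeros of $g_i+B_i$ [15]. Taking these operators as $T$ and $S$, Theorem 3.13 solves the split problem over the two zero sets for all continuous monotone $f$ and $h$. The cutter assumption made in [13, Section 4.2] is not needed.

### 4.3 Constraints given by equilibrium problems

Consider a monotone bifunction on a nonempty closed convex set. Suppose it vanishes on the diagonal, is upper hemicontinuous in its first argument, and is convex and lower semicontinuous in its second. Its resolvent is then firmly nonexpansive, and the fixed points of the resolvent are the equilibria [23]. Two such resolvents satisfy the standing assumptions on $T$ and $S$. Theorems 3.7, 3.8 and 3.13 therefore apply, under their remaining hypotheses, to split variational inequalities over equilibrium sets.
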